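# An Active-Set Method for Linearly Constrained Optimization with Lipschitz Third Derivatives: Deterministic Gradient Complexity $2^{\Theta(p)}\varepsilon^{-5/3}$ up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic active-set method with partial projections is introduced for minimizing a function subject to $p$ linear inequalities. The function is assumed to be bounded below and to have Lipschitz first and third derivatives, with known constants. For small $\varepsilon$, the method finds an $\varepsilon$-KKT point with exact complementarity using $O(3^p\varepsilon^{-5/3}\log^3(1/\varepsilon))$ evaluations of the function and its gradient. This bound does not depend on the number of variables. The exponential factor is shown to be unavoidable. If $p$ is large, $\varepsilon$ is exponentially small in $p$ and the number of variables is unrestricted, every deterministic first-order method needs at least $2^{cp}\varepsilon^{-5/3}$ evaluations in the worst case, where $c>0$ is an absolute constant.

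**Key words:** Linear constraints, active-set methods, partial projections, evaluation complexity, lower bounds.

## 1 Introduction

Since Rosen's gradient projection method [17], many algorithms for linear constraints have alternated between minimizing within a face and choosing a new face. Andretta, Birgin and Martínez [2] make the second decision with a spectral projected gradient step [8] in which only nearly active constraints take part. Their main result (Theorem 4.2 of [2]) says that the method reaches an approximate KKT point in finitely many iterations, provided that the objective is continuously differentiable and the feasible set is bounded. The proof uses the finiteness of the number of faces and gives no bound on the work.

Bounds require more smoothness, and several are now available. Active-set methods with second derivatives and complexity of order $\varepsilon^{-3/2}$, up to logarithms, were given in [6, 7]. Newton-CG methods for bound constraints, with relaxed optimality conditions, were analyzed in [16, 18].

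Suppose now that only gradients are used and that the bound must be independent of the dimension. Without constraints, the optimal exponent of $1/\varepsilon$ is $7/4$ for Lipschitz Hessians and $5/3$ for Lipschitz third derivatives [9, 13, 20]. With inequality constraints, possibly nonlinear, Jiang et al. [12] obtained the exponent $7/4$ under Lipschitz Hessians and linear independence of the active gradients, with approximate complementarity. On the other hand, Hamaguchi, Marumo and Takeda [11] proved that deterministic methods need $\Omega(\varepsilon^{-2})$ gradients over general known polytopes, even for quadratic objectives. To our knowledge, it was not known whether the exponent $5/3$ can be attained with a given number of inequalities and exact complementarity, nor at what price per constraint.

We answer both questions for objectives with Lipschitz first and third derivatives.

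1. We modify the scheme of [2] so that it terminates after $\tilde O(N\varepsilon^{-5/3})$ evaluations and $\tilde O(N\varepsilon^{-4/3})$ partial projections. Here $N\le 2^p$ bounds the number of faces near an iterate, and $\tilde O$ hides logarithms and a polynomial in the rank of the nearly active constraints. Neither boundedness of the feasible set nor nondegeneracy is needed.
2. We prove that, in high dimension and for small $\varepsilon$, every deterministic first-order method needs $2^{cp}\varepsilon^{-5/3}$ evaluations. This holds even if the constraints are known and all other computations are free.

The method combines several known devices: regularized Taylor models [5], third derivatives obtained from gradient differences [15], and the strategy of assuming convexity until negative curvature appears [9]. It exploits the fact that all the local minimizers of a cubic polynomial on an affine space have the same value (see [1]). The new step is a quantitative version of this fact, which limits the number of returns to a face.

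The lower bound uses resisting oracles [14], together with chains and smooth switches in the style of [10]. It also uses a polyhedral approximation of the parabola by logarithmically many inequalities. That idea comes from [4], the formula we use is in [19], and related polytopes give lower bounds for the active-set method in [3].

Section 2 contains the problem and the assumptions. The method is described in Section 3 and analyzed in Section 4. The lower bound is proved in Section 5, and Section 6 discusses limitations.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms that it induces. $P_A$ is the projection onto $A$, and $B(z,\rho)$ is a closed ball. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants, which may change from line to line. An *evaluation* returns $f(x)$ and $\nabla f(x)$. Arithmetic is exact.

## 2 Statement of the problem

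We consider the problem

$$\text{Minimize } f(x) \text{ subject to } x\in\Omega=\{x\in\mathbb R^n \mid (a^i)^Tx\le b_i,\ i=1,\dots,p\}. \tag{1}$$

**Assumption A1.** *The function $f$ is three times continuously differentiable near $\Omega$. There are positive constants $L,K,\Delta$ and a point $x^0\in\Omega$ such that $f(x^0)-\inf_\Omega f\le\Delta$ and, for all $x,x'\in\Omega$,*

$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^3f(x)-\nabla^3f(x')\|\le K\|x-x'\|.$$

Two feasible points belong to the same *face* if they have the same active constraints. We denote by $S(x)$ the subspace orthogonal to the normals that are active at $x$, and by $\mathcal N(x)$ the normal cone of $\Omega$ at $x$. Optimality is measured by

$$\chi(x)=\operatorname{dist}(-\nabla f(x),\mathcal N(x)).$$

Let $\Omega'$ be obtained from $\Omega$ by deleting constraints that are inactive at $x$. Then $x=P_{\Omega'}(x+v)$ for all $v\in\mathcal N(x)$, so $\|P_{\Omega'}(x-\nabla f(x))-x\|\le\chi(x)$. Hence $\chi(x)\le\varepsilon$ implies the stopping criterion of [2], whatever tolerances define its partial projection.

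Restricting (1) to the affine hull of $\Omega$ does not change $\chi$. We therefore assume that $\Omega$ has nonempty interior. Define

$$\delta=\Big(\frac{\varepsilon}{12K}\Big)^{1/3},\qquad \kappa=12+\frac{L}{K\delta^2},$$

$$\mathcal T=\frac{L^{1/2}K^{1/6}\Delta}{\varepsilon^{5/3}},\qquad \varepsilon_0=\min\{L^{3/2}K^{-1/2},\ \Delta^{3/4}K^{1/4}\}.$$

Constraint $i$ is *nearly active* at $z\in\Omega$ if $b_i-(a^i)^Tz\le2\delta\|a^i\|$. The nearly active constraints define a polyhedron $\Omega(z)\supset\Omega$, which coincides with $\Omega$ within $B(z,2\delta)$.

## 3 Main Algorithm

We replace $f(x)$ by $f(\delta x)/(K\delta^4)$ and rescale $\Omega$ accordingly. Thus, in the description and analysis of the method,

$$K=\delta=1,\qquad \varepsilon=12,\qquad L=\kappa-12.$$

The method works in *cycles*. Consider a cycle that starts at $z$. Let $Y$ be the span of the nearly active normals, $Z=Y^\perp$, $r=\dim Y$ and $\mathcal B=\Omega\cap B(z,1)$. For $x\in\mathcal B$ we have $S(x)=(S(x)\cap Y)\oplus Z$. Set

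$$R=7\kappa,\qquad \sigma=2^{-r-14}/\kappa,\qquad \eta=\sigma/(\sqrt nR^2+R^4).$$

Let $k$ be the smallest integer such that $18\kappa^2e^{-2k/\sqrt\kappa}\le\sigma$.

Within a cycle, $f$ is replaced by a function that is almost a cubic polynomial.

**Lemma 3.1.** *One can construct a function $h$ on $B(z,R+2)$ whose third derivative is $\eta$-Lipschitz and whose value and gradient cost four evaluations at feasible points. Moreover, $e(x)=h(x)-5\|x-z\|^2-f(x)$ satisfies, on $\mathcal B$,*

$$|e|\le 1/8,\qquad \|\nabla e\|\le 1/2,\qquad \|\nabla^2e\|\le 5/4. \tag{2}$$

*Proof.* Take an interior point $w$ of $\Omega$ with $\|w-z\|\le0.1$. Given $\tau\in(0,1)$, let $c_0,\dots,c_3$ solve $\sum_ic_i(i\tau)^j=1$ for $j=0,\dots,3$. By Lagrange's formula, $c_i=O(\tau^{-3})$. Define

$$\tilde f(x)=\sum_{i=0}^3c_if(w+i\tau(x-w)),\qquad h(x)=\tilde f(x)+5\|x-z\|^2.$$

Choose $\tau$ so small that all the arguments of $f$ are feasible and $\sum_i|c_i|(i\tau)^4\le\eta$. Then $\nabla^3h$ is $\eta$-Lipschitz.

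The function $e=\tilde f-f$ vanishes at $w$ together with its first three derivatives, and $\nabla^3e$ is 2-Lipschitz. Since $\|x-w\|\le1.1$ on $\mathcal B$, Taylor's theorem gives (2). □

**Lemma 3.2.** *For each $x\in\mathcal B$, any adaptive sequence of products $H_xv$ can be computed with $O(1)$ evaluations per product, where $H_x$ is a single symmetric matrix such that $\|H_x-\nabla^2h(x)\|\le\sqrt n\,\eta$.*

*Proof.* Orthonormalize the requested vectors as they arrive, obtaining $q_1,q_2,\dots$. Compute $v_j=\frac12(\nabla h(x+q_j)-\nabla h(x-q_j))$, which is within $\eta/6$ of $\nabla^2h(x)q_j$. Return

$$H_xq_j=v_j+\sum_{i<j}(q_j^Tv_i-q_i^Tv_j)q_i.$$

For the analysis, complete the $q_j$ to an orthonormal basis and define the remaining $v_j$ in the same way. The returned products are those of the symmetric matrix with $q_i^TH_xq_j=q_i^Tv_j$ for $i\ge j$. Its Frobenius distance to $\nabla^2h(x)$ is at most $\sqrt{2n}\,\eta/6$. □

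By (2), both $\nabla^2h(x)$ and $H_x$ have norm at most $\kappa$ on $\mathcal B$. We write

$$m_x(d)=\nabla h(x)^Td+\tfrac12d^TH_xd.$$

The line search rests on the following fact. The step may go backwards and may cross a small hill.

**Lemma 3.3.** *Let $\psi(t)=\alpha t+\beta t^2+\gamma t^3$, with $\alpha\le0$ and $\alpha+\beta\le-\theta<0$. One can compute $t\in[-1,1]$ such that $\psi(t)\le-\theta/64$ and $\psi\le\theta$ between $0$ and $t$.*

*Proof.* Choose $\tau\in(0,1]$ with $|\alpha|\tau+|\beta|\tau^2+|\gamma|\tau^3=\theta$. Then $\psi\le\theta$ on $[-\tau,\tau]$. Put $c=|\gamma|\tau^3$.

If $c\ge0.6\,\theta$, then $\psi(-\tau\operatorname{sign}\gamma)\le\theta-2c\le-\theta/5$. Otherwise, since $\beta\tau^2\le|\alpha|\tau$,

$$\psi(\tau/4)\le-(\theta-c)/16+c/64\le-\theta/64. \qquad □$$

One rule applies throughout the algorithms below.

**Curvature rule.** If a point $x\in\mathcal B$ and a unit vector $v\in Z$ with $v^TH_xv<1$ are found, the cycle ends. A new cycle starts at whichever of $x\pm v$ has the smaller value of $f$.

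**Algorithm 3.1. (Main Algorithm)**

**Step 1.** Set $z\leftarrow x^0$.

**Step 2.** *(New cycle.)* Construct $h$, discard all centers and set $u\leftarrow z$.

**Step 3.** *(Partial projection.)* Compute $x=P_{\Omega(z)}(u-\nabla h(u)/\kappa)$. If $\|x-z\|\ge1$, replace $z$ by the point of the segment $[u,x]$ at distance 1 from $z$ and go to Step 2. Otherwise, if $\|x-u\|\le1/(2\kappa)$, stop and return $x$.

**Step 4.** If $\|x-z\|=1$ or $h(x)\le h(z)-2$, set $z\leftarrow x$ and go to Step 2. Otherwise, define the *depth* $D=h(u)-h(x)$ and call Algorithm 3.2. If $x$ is not declared a center, repeat Step 4 with the new $x$.

**Step 5.** If the face of $x$ contains earlier centers, let $x'$ be the latest one and put $d=x-x'$. In that case apply Algorithm 3.3 to $(x',2d/3)$, $(x,d)$ and $(x,-d)$. In either case, set $u\leftarrow x$ and go to Step 3.

**Algorithm 3.2. (Internal Iteration)**

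**Step 1.** With $A=P_ZH_xP_Z$, compute the subspaces

$$\mathcal G=\operatorname{span}\{P_Z\nabla h(x)\}+P_ZH_x(S(x)\cap Y),\qquad \mathcal K=\sum_{j=0}^kA^j\mathcal G,$$

and the restriction of $H_x$ to $W=(S(x)\cap Y)\oplus\mathcal K$. If some unit $v\in\mathcal K$ has $v^TH_xv<1$, apply the curvature rule.

**Step 2.** Let $d$ minimize $m_x$ on $W\cap B(0,R)$. If $m_x(d)\ge-D/8$, declare $x$ a *center of depth $D$* and return.

**Step 3.** Apply Lemma 3.3, with $\theta=D/8$, to

$$\psi(t)=m_x(td)+t^3\,[h(x+d)-h(x)-m_x(d)].$$

Replace $x$ by the last point of the segment $[x,x+td]$ that belongs to $\mathcal B$.

Step 2 is a standard trust-region subproblem. Its solution satisfies $\nabla h(x)^Td\le0$, so Lemma 3.3 applies at Step 3.

Let $1-\lambda\pi(\lambda)$ be the Chebyshev polynomial of degree $k$ for $[1,\kappa]$, normalized to equal 1 at the origin. On $[1,\kappa]$ its modulus is at most $2e^{-k/\sqrt\kappa}$, and $|\pi|\le2$.

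**Algorithm 3.3. (Curvature Test)** Given a center $x$ and $d\in S(x)$, compute, with the matrix $A$ associated with $x$,

$$b=P_Z(\nabla h(x)+H_xP_Yd),\qquad \hat d=P_Yd-\pi(A)b,\qquad v=d-\hat d\in Z.$$

If $v^TH_xv<\|v\|^2$, apply the curvature rule to $x$ and $v/\|v\|$. Otherwise the test is *passed*.

## 4 Convergence

In the first three lemmas we fix a cycle and write $\Lambda=r+\log\kappa$.

**Lemma 4.1.** *Algorithm 3.2 is always called with $2^{11}\sigma\le D<2$. It is called $O(\Lambda)$ times after each partial projection. The values $h(u)$ decrease, and all the iterates of the cycle that lie in $\mathcal B$ satisfy $h\le h(z)$.*

*Proof.* By the projection inequality, at Step 3 we have

$$h(u+t(x-u))\le h(u)-\kappa t(1-t/2)\|x-u\|^2$$

for all $t\in[0,1]$ such that the point on the left is in $\mathcal B$. Hence, if Step 4 is reached, the initial depth is at least $1/(8\kappa)=2^{r+11}\sigma$.

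By Lemmas 3.1 and 3.2, for $\|d\|\le R$,

$$\big|h(x+d)-h(x)-m_x(d)-\tfrac16\nabla^3h(x)[d,d,d]\big|\le\sigma.$$

Therefore $\psi(t)$ is within $2\sigma$ of $h(x+td)-h(x)$ for $|t|\le1$. Suppose that $D\ge2^{11}\sigma$. A full step increases the depth by at least $D/512-2\sigma\ge D/1024$. A truncated step leaves a depth of at least $D-D/8-2\sigma\ge D/2$.

A truncated step either reaches the sphere, which ends the cycle, or reduces $\dim S(x)$. Internal iterations never increase this dimension, and it lies between $n-r$ and $n$. So it is reduced at most $r$ times, and $D\ge2^{11}\sigma$ follows by induction.

In particular, $h(x)\le h(u)\le h(z)$, and Step 4 guarantees $D<2$. These bounds on $D$ leave room for only $O(\Lambda)$ full steps. □

**Lemma 4.2.** *Let $x$ be a center of depth $D$, and let $d\in S(x)$ with $\|d\|\le2$. If $(x,d)$ passes the curvature test, then $m_x(d)\ge-D/8-\sigma$.*

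*Proof.* The center condition, applied to a unit vector along $-P_Z\nabla h(x)$, gives $\|P_Z\nabla h(x)\|\le\kappa$. Thus $\|b\|\le3\kappa$.

The compression of $A$ to $\mathcal K$ has its spectrum in $[1,\kappa]$. A polynomial of degree at most $k$ acts on $b\in\mathcal G$ in the same way whether it is evaluated at $A$ or at this compression. Consequently $\hat d\in W$ and $\|\hat d\|\le2+6\kappa\le R$. Moreover, the vector $\rho=P_Z\nabla m_x(\hat d)=b-A\pi(A)b$ satisfies $\|\rho\|^2/2\le\sigma$. Hence

$$m_x(d)=m_x(\hat d)+\rho^Tv+\tfrac12v^TH_xv\ge-D/8-\sigma. \qquad □$$

The next lemma limits the number of returns to a face.

**Lemma 4.3.** *Let $x'$ and $x$ be successive centers in the same face, with depths $D'$ and $D$. If the three tests of Step 5 are passed, then $D\le D'/4$. Consequently, each face contains $O(\Lambda)$ centers.*

*Proof.* Every cubic polynomial $\varphi$ satisfies

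$$\varphi(1)-\varphi(0)=\varphi'(0)+\tfrac13\varphi''(0)+\tfrac16\varphi''(1).$$

Take $\varphi(t)=h(x'+td)$ with $d=x-x'$, so that $\|d\|\le2$. Then $\varphi''$ is within $2\eta$ of its linear interpolant on $[0,1]$, and the identity holds with error at most $\eta$. Replacing the Hessians by $H_{x'}$ and $H_x$ adds an error of at most $2\sqrt n\,\eta$. By Lemma 4.2,

$$h(x')-h(x)\le-\tfrac32m_{x'}(2d/3)-\tfrac16[m_x(d)+m_x(-d)]+\sigma\le\tfrac3{16}D'+\tfrac1{24}D+3\sigma.$$

Lemma 4.1 gives $D\le h(x')-h(x)$ and $3\sigma\le D/24$. So $\frac{11}{12}D\le\frac3{16}D'$. The last assertion follows from the bounds on the depth. □

We now return to the original scaling.

**Theorem 4.1.** *Let Assumption A1 hold and $0<\varepsilon\le\varepsilon_0$. Suppose that, at every $z\in\Omega$ with $f(z)\le f(x^0)$, the ball $B(z,\delta)$ meets at most $N$ faces and the nearly active normals have rank at most $r$. Put $\Lambda=r+\log\kappa$. Then:*

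1. *Algorithm 3.1 stops at a point $x\in\Omega$ with $\chi(x)\le\varepsilon$.*
2. *It computes $O(N\Lambda K^{1/3}\Delta\,\varepsilon^{-4/3})$ partial projections.*
3. *It performs $O(N(r+1)\Lambda^3\,\mathcal T)$ evaluations, all at feasible points.*

*In particular, $O(3^p\,\mathcal T\log^3\kappa)$ evaluations suffice, for every $n$.*

*Proof.* We argue in the scaled variables. If the algorithm stops, then $\kappa(u-x)-\nabla h(u)\in\mathcal N(x)$. Hence

$$\operatorname{dist}(-\nabla h(x),\mathcal N(x))\le2\kappa\|x-u\|\le1,$$

and (2) gives $\chi(x)\le1+10+1/2<12$.

We claim that every cycle that does not stop the algorithm decreases $f$ by at least 1. If it ends at Step 3 or Step 4, the new point $x$ satisfies $h(x)-5\|x-z\|^2\le h(z)-2$, and the claim follows from (2).

If it ends by the curvature rule, then $x\pm v\in\Omega(z)\cap B(z,2)\subset\Omega$. By (2) and Lemmas 3.2 and 4.1, $v^T\nabla^2f(x)v\le-7$ and $f(x)\le f(z)+1/4$. The odd Taylor terms cancel in the average, so

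$$\tfrac12[f(x+v)+f(x-v)]\le f(x)-\tfrac72+\tfrac1{24}\le f(z)-1.$$

In the original scaling there are thus at most $1+\Delta/(K\delta^4)=O(K^{1/3}\Delta\varepsilon^{-4/3})$ cycles. By Lemma 4.3, each cycle has $O(N\Lambda)$ projections. By Lemma 4.1, each projection is followed by $O(\Lambda)$ internal iterations.

An internal iteration or a curvature test costs $O((r+1)k)$ evaluations. Finally, $k=O(\sqrt\kappa\,\Lambda)$ and $\sqrt\kappa=O(L^{1/2}K^{-1/6}\varepsilon^{-1/3})$. Multiplying these bounds gives parts 2 and 3. The last statement follows from $N\le2^p$ and $r\le p$. □

## 5 Necessity of the exponential factor

A *deterministic method* knows $\Omega,L,K,\Delta,\varepsilon$ and chooses each query in $\mathbb R^n$ as an arbitrary function of the previous evaluations. Its output counts as a query.

**Theorem 5.1.** *There are absolute constants $c>0$ and $p_0$ with the following property. Let $L,K,\Delta>0$, $p\ge p_0$ and $0<\varepsilon\le2^{-p}\varepsilon_0$. Then there exist $n$ and an unbounded polyhedron $\Omega\subset\mathbb R^n$, defined by at most $p$ inequalities, such that the following holds. For every deterministic method there is a function $f$ satisfying Assumption A1, with $x^0=0$, for which none of the first $2^{cp}\,\mathcal T$ queries is a feasible point with $\chi\le\varepsilon$. The derivative bounds on $f$ hold in all of $\mathbb R^n$.*

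The idea is to make the method discover a sequence of $m$ hidden addresses. A clock can advance only while one of two registers holds the current address. The next address is revealed at the end of a long chain of variables. The clock and the registers require $O(\log m)$ constraints, and they are reused in many *epochs*.

The notation in this section is independent of Sections 3 and 4. Let $m$ be a large integer. Let $E\ge m$ and $k\ge m^C$ be integers, and put

$$R=m^{2/5},\qquad M=mR^3=m^{11/5}.$$

We use a small constant $\theta\le1/16$, a much smaller constant $\nu$, and a large constant $A$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in $k$ and $E$.

We first build a function whose coefficients depend smoothly on 29 bounded parameters. In Section 5.4 this dependence is produced by linear constraints.

### 5.1 Auxiliary functions

The parameters are a clock $s$ and two registers $a_0,a_1$:

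$$t=(s,a_0,a_1)\in\mathcal B=[0,m+1]\times[0,3]^{14}\times[0,3]^{14}.$$

We write $a_j$ for $a_{j\bmod2}$. An *address* is an element of $\{1+1/m,1+2/m,\dots,2\}^{14}$. Given addresses $c_1,\dots,c_m$, define

$$X_0=1,\qquad X_j=\prod_{i=1}^{14}\operatorname{sech}\big(m(a_{j,i}-c_{j,i})\big),\qquad P_j=\theta\Big(1+\frac{\log X_j}{28m}\Big)\in[0,\theta].$$

Let $T_{ji}=|\tanh(m(a_{j,i}-c_{j,i}))|$. When $a_{j,i}$ moves towards $c_{j,i}$ with unit speed, the derivatives of $X_j$ and $P_j$ are $mT_{ji}X_j$ and $\theta T_{ji}/28$. Also, $1-X_j^2\le\sum_iT_{ji}$.

The following functions of $s$ are smooth, with first and second derivatives $O(m)$.

- The function $H$ satisfies $H(0)=0$ and $2\le H'\le m$, with $H'=2$ on $[0,m]$ and $H'=m$ on $[m+\frac14,m+1]$.

- The weights $W_0,\dots,W_m$ add up to $m+2H$, and $W_j$ vanishes outside $[j-1,j+1]$. For $j<m$ and $s\in[j,j+1]$,
$$W_{j+1}(s)=\int_0^{s-j}(\gamma+\lambda_j\beta).$$
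Here $\gamma$ is a fixed nondecreasing function that equals 0 near 0, equals 1 on $[\frac18,\frac14]$ and equals 4 on $[\frac12,1]$. The function $\beta\ge0$ is a fixed bump supported in $(\frac34,1)$. The number $\lambda_j\in[0,Cm]$ is determined by $W_j(j+1)=0$. All the weights are nonnegative and $O(m)$.

- The cutoffs $\alpha_0,\dots,\alpha_m$ take values in $[0,1]$ and have derivatives $O(1)$. For $j<m$, $\alpha_j$ is supported in $(j,j+\frac34)$ and equals 1 on $[j+\frac14,j+\frac12]$. The last one, $\alpha_m$, equals 0 for $s\le m+\frac14$ and 1 for $s\ge m+\frac12$.

Note that $W_j\ge m-3$ on $[j,j+\frac34]$ and $W_{j+1}\ge1/8$ on $[j+\frac14,j+1]$.

### 5.2 The resisting oracle

A new *variable of scale $\varsigma$* is a linear form $q^Tx/\varsigma$. The unit vector $q$ is chosen orthogonal to the constrained coordinates, to the vectors chosen before, and to all the queries received so far, including the current one. This is possible if $n$ is large enough. We call $q^Tx$ the *coordinate* of the variable.

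To *tie* a variable $v$ to an expression $w$ with weight $\lambda$ means to add the term $\frac\lambda2(v-w)^2$ to the objective. The quantity $\sqrt\lambda(v-w)$ is the *deviation* of $v$. A *stiff* variable has scale $m^{-2}$ and weight $m^8$.

The queries are divided into $E$ epochs. In each epoch they are numbered $i=0,\dots,mk$, and the following steps are executed before query $i$ is answered.

**Algorithm 5.1. (One Epoch)**

**Step 1.** *(If $i=0$.)* Create a variable $\rho$ of scale $m$ and put $\omega_0=\rho$. For each register $a$ and each nonempty prefix $(c^1,\dots,c^l)$ of an address, create a stiff variable. Tie it to $\operatorname{sech}(m(a^l-c^l))$ times the variable of the preceding prefix, where $a^l$ is component $l$ of $a$ and the empty prefix corresponds to $\rho$. Let $\xi$ be the vector of the $2m^{14}$ variables of complete addresses.

**Step 2.** *(If $i\ge1$.)* Choose a unit vector $b_i$ such that the value of $\xi$ at the current query is a multiple of $b_i$. Create a variable $v$ of scale $m^{-2}k^{-1/2}$, tied to $b_i^T\xi$ with weight $km^{-4}$. Replace $\xi$ by $\xi+(v-b_i^T\xi)b_i$.

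**Step 3.** *(If $jk<i\le(j+1)k$ with $j\ge0$.)* Append a variable to chain $j$, tied to its predecessor with weight $k$. Its scale is $k^{-1/2}$, except that the last variable of the chain, called $\zeta_j$, has scale 1.

**Step 4.** *(If $i=jk$ with $j\ge1$.)* Choose an address $c_j$ not yet used in this epoch. Require that the index $l$ of $\xi$ corresponding to register $a_j$ and address $c_j$ satisfy $\sum_{i'\le i}(b_{i'})_l^2\le2km^{-13}$, which is possible by averaging. Create a stiff variable $\omega_j$ tied to $\xi_l$, and a stiff variable $\bar\upsilon_{j-1}$ tied to $\alpha_{j-1}\omega_j$.

**Step 5.** *(If $i=jk$ with $j\ge0$.)* If $j<m$, start chain $j$ with a stiff variable $\upsilon_j$ tied to $\alpha_j\omega_j$. If $j=m$, create variables $w$ and $\tau$ of scale $m$, and tie $w$ to $\alpha_m\omega_m$ with weight $m^8$.

Step 2 ensures that $\xi$ vanishes at all the queries received so far. The *reward* of the epoch is

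$$\mathcal R=-H\rho^2+\sum_{j=0}^mW_j\omega_j^2+\sum_{j=0}^{m-1}\big(P_{j+1}\zeta_j^2+P_j\bar\upsilon_j^2\big).$$

Each of its terms is introduced when its variable is created. Thus:

$$\text{every tie or reward term is a quadratic in linear forms that vanish at all earlier queries.} \tag{3}$$

We index the epochs by $e$ and regard $\rho,w,\tau$ as vectors in $\mathbb R^E$. Let $z$ collect the coordinates of all the variables except $\tau$, and let $\delta$ collect all the deviations. Define

$$Q(t,z)=\tfrac M2\|\rho\|^2+\tfrac12\|\delta\|^2-\sum_e\mathcal R_e.$$

For fixed $t$, the map $(\rho,\delta)\mapsto z$ is a linear bijection. A dot denotes differentiation along a component of $t$ with $(\rho,\delta)$ fixed.

**Lemma 5.1.** *Within each epoch, the vector $(\omega_j,\upsilon_j,\bar\upsilon_j,w)_j$ differs from*

$$(\rho X_j,\ \rho\alpha_jX_j,\ \rho\alpha_jX_{j+1},\ \rho\alpha_mX_m)_j$$

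*by $O(m^{-4}\|\delta\|)$, and their dotted derivatives differ by $O(m^{-3}\|\delta\|)$. Moreover,*

$$\|z\|\le Cm(\|\rho\|+\|\delta\|),\qquad Q\ge\tfrac14(M\|\rho\|^2+\|\delta\|^2),\qquad \|\nabla_z^2Q\|\le Ck^2. \tag{4}$$

*Proof.* It suffices to consider one epoch. Sums of $\operatorname{sech}^2$ over translates of the integers are bounded. Hence each of the 14 levels of Step 1 is a linear map of norm $O(1)$, with derivative $O(m)$. The deviations of the stiff variables and of $w$ enter with the factor $m^{-4}$.

Step 2 adds $m^2k^{-1/2}\delta_ib_i$ to $\xi$, where $\delta_i$ is the new deviation. In total, this changes $\xi$ by at most $m^{5/2}\|\delta\|$. Each of the $m$ entries selected at Step 4 has changed by only $O(m^{-9/2}\|\delta\|)$ when it is selected. These changes do not depend on $t$, and the first assertion follows.

The coordinates created at Step 2 have joint norm at most $m^{-3/2}\max\|\xi\|$. Each variable of chain $j$ is within $\|\delta^{(j)}\|$ of $\upsilon_j$, where $\delta^{(j)}$ consists of the $k$ deviations created at Step 3 for that chain. This gives the bound on $\|z\|$. It also gives $\mathcal R\le Cm\rho^2+(2\theta+o(1))\|\delta\|^2$, and hence the bound on $Q$.

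Finally, Step 2 changes $\|\xi\|^2$ by $v^2-(b_i^T\xi)^2$. By telescoping, both $\|\xi\|^2$ and $\sum_i(b_i^T\xi)^2$ are at most $km^4\|z\|^2$. So the ties of Step 2 contribute $O(k^2)$ to the Hessian, as do the chains. All the other terms contribute at most $km^C\le k^2$. □

To switch between epochs we use three more smooth functions, whose derivatives are bounded by absolute constants.

- $\Gamma$ is nondecreasing, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.
- $D$ satisfies $D(0)=0$ and $0\le D'\le1$. Its derivative equals 1 on $(-\infty,-1]\cup[1,R+1]$ and 0 on $[-\frac12,\frac12]\cup[R+2,\infty)$.
- $\phi$ is odd. On $[0,\infty)$ it is concave, equal to the identity on $[0,1]$, and equal to 2 on $[3,\infty)$. For vectors we put $\phi(v)=\phi(\|v\|)v/\|v\|$ and $\phi_R(v)=R\,\phi(v/R)$.

Let $g_e=\Gamma((\tau_e-1)/R)$, $g_0=1$, $g_{E+1}=0$ and $\pi=\phi\big((g_{e-1}-g_e)_{e=1}^E\big)$. Define

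$$G=M\big[\tfrac12\|\pi\|^2-\pi^T\phi_R(\rho)\big]-m\sum_{e=1}^E\big[A\,D(\tau_e)+g_{e+1}\phi(\tau_e)+\theta\pi_e^2\phi(\tau_e)\phi(w_e)\big].$$

The vector map $\phi$ is bounded, and its derivatives are bounded independently of the dimension. The same is true of $\pi$ as a function of $\tau/R$. So the fourth derivative of the first term, with respect to the coordinates, is $O(MR/(mR)^4)=O(m^{-3})$.

The sum in the second term has derivatives of orders 2 to 4 in $(\tau,w)$ that are bounded independently of $E$. For its first two parts this holds because each summand involves only neighboring indices. For the last part it follows from the Cauchy–Schwarz inequality, applied to the two factors $\pi_e$. Therefore

$$\|\nabla^2G\|\le Cm,\qquad \|\nabla^4G\|\le Cm^{-3}. \tag{5}$$

### 5.3 Absence of stationary points

**Lemma 5.2.** *For suitable absolute constants $\theta,\nu,A$ and all large $m$, there is no point with $t\in\mathcal B$ and $\tau_E=0$ at which*

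$$\|\nabla(Q+G)\|\le2\nu\quad\text{and}\quad \nabla_tQ^T(t'-t)\ge-1/m\ \text{ for all }t'\in\mathcal B. \tag{6}$$

*Here the first gradient is taken with respect to $z$ and the coordinates of $\tau$.*

*Proof.* Suppose that (6) holds. The constants $C$ in this proof do not depend on $\theta,\nu,A$.

*The free variables.* Multiplying the $z$-gradient by $z$ gives $2Q\le2M\|\rho\|+C\|z\|$. By (4), $\|\rho\|\le C$ and $\|\delta\|\le Cm^{11/10}$. In particular, $\phi_R(\rho)=\rho$.

Let $r=\nabla_z(Q-M\pi^T\rho)$. Its components along the coordinates of $w$ form a vector $r_w$ of norm $O(\theta)$. The remaining components have norm at most $2\nu$.

Consider chain $j$ of some epoch, and let $r^{(j)}$ be the part of $r$ along its $k$ appended coordinates. These coordinates depend on $\delta^{(j)}$ through a map of norm at most 2, and $\zeta_j=\upsilon_j+k^{-1/2}\mathbf 1^T\delta^{(j)}$. Differentiating with respect to $\delta^{(j)}$ in the direction $k^{-1/2}\mathbf 1$, we obtain

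$$(1-2P_{j+1})\zeta_j=\upsilon_j+O(\|r^{(j)}\|). \tag{7}$$

So the vector of all the $\zeta_j$ is bounded. Differentiating with respect to $\rho$, with $\delta$ fixed, now gives

$$\|\rho-\pi\|\le Cm/M=Cm^{-6/5}. \tag{8}$$

*Exactly one epoch is active.* By (8), the derivative of $G$ along the coordinate of $\tau_e$ is $-AD'(\tau_e)+O(1)$. For large $A$, this forces $|\tau_e|<1$ or $\tau_e>R+1$. Thus $g_e\in\{0,1\}$.

If $g_e=0$, the same derivative can be computed exactly, and (6) gives

$$AD'(\tau_e)+g_{e+1}+\theta\pi_e^2\phi(w_e)\le2\nu. \tag{9}$$

The last term on the left is at least $-8\theta\ge-1/2$, so $g_{e+1}=0$. Since $g_0=1$ and $g_E=0$, the vector $\pi$ is a coordinate vector. We call the epoch with $\pi_e=1$ *active*. It has $g_e=0$.

*The force on the parameters.* Call $-\partial_tQ$ the *force*. By the chain rule, it equals $\sum_e\dot{\mathcal R}_e+r^T\dot z$. The stiff variables and those of Step 2 contribute $O(m^{-1/2})$ to $\|\dot z\|$. All the variables of chain $j$ have derivative $\dot\upsilon_j$. By Lemma 5.1 and the bound on $\|\delta\|$, the force is, up to $o(1)$, the sum over all epochs of

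$$\rho^2\Big(-H+\sum_{j\le m}W_jX_j^2+\sum_{j<m}\alpha_j^2X_{j+1}^2P_j\Big)^{\displaystyle\cdot}+\sum_{j<m}\Big[\zeta_j^2\dot P_{j+1}+\varphi_j\rho\,(\alpha_jX_j)^{\displaystyle\cdot}\Big]+m\,r_w\,\rho\,(\alpha_mX_m)^{\displaystyle\cdot}, \tag{10}$$

where $\varphi_j=2P_{j+1}\zeta_j+O(\|r^{(j)}\|)$.

We bound the total effect of the inactive epochs using (7), (8) and the Cauchy–Schwarz inequality. The first term of (10) contributes $O(m^{-2/5})$. The second contributes $O(\nu^2+m^{-1/5})$. The third vanishes for $s\le m+\frac14$. For larger $s$, it contributes $o(1)$ to the force on $s$ and $O(m^{4/5})$ to the force on the registers.

From now on, all symbols refer to the active epoch. There $\rho=1+o(1)$ and $-C\nu\le\varphi_j\le C\theta$, and (7) gives $\zeta_j^2\ge\alpha_j^2X_j^2/2-C\nu^2$.

By (6), the force pushing a register component towards any given address is at most $1/m$. The force on $s$ is at most $2/m$ if $s\le m+\frac12$, and at least $-4/m$ if $s\ge\frac14$.

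*The case $s\in[j,j+1]$ with $j<m$.* Let $\{l,l'\}=\{j,j+1\}$ with $l\ge1$. By (10), the force pushing $a_{l,i}$ towards $c_{l,i}$ is at least

$$T_{li}\big(mW_lX_l^2+\theta\alpha_j^2X_{l'}^2/56\big)-C\nu^2.$$

For $l=j$ we have absorbed the term containing $\varphi_j$. This uses $W_j\ge m-3$ on the support of $\alpha_j$, together with $\frac14m^2X_j^2-C\nu mX_j\ge-C^2\nu^2$. Summing over $i$, we obtain

$$(1-X_l^2)\big(mW_lX_l^2+\theta\alpha_j^2X_{l'}^2\big)\le C\nu^2. \tag{11}$$

This is trivially true for $l=0$. In particular, if $W_l\ge1/8$, then $X_l^2$ is within $C\nu^2/m$ of 0 or of 1. We say accordingly that $l$ is *off* or *on*.

The force on $s$ is

$$\rho^2\big[-2+(4-W'_{j+1})X_j^2+W'_{j+1}X_{j+1}^2\big]+O(\theta),$$

where $0\le W'_{j+1}\le Cm$. Up to an error $O(\nu^2)$, the bracket behaves as follows.

- If $s-j\le\frac14$, then $W_j\ge1/8$ and $W'_{j+1}\le1$. The bracket is at least 1 if $j$ is on, and at most $-1$ if $j$ is off.
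- If $\frac14\le s-j\le\frac12$, then both weights are at least $1/8$ and $\alpha_j=1$. By (11), for $\nu$ small relative to $\theta$, the two indices are both on or both off. The bracket is $\pm2$.
- If $s-j\ge\frac12$, then $W_{j+1}\ge1/8$ and $W'_{j+1}\ge4$. The bracket is at least 2 if $j+1$ is on, and at most $-2$ if $j+1$ is off.

So, for small $\theta$, the force on $s$ has modulus at least $1/2$. It is positive for $s\le\frac14$, because $X_0=1$. This contradicts (6).

*The case $s\in[m,m+1]$.* Here $W_m\ge m$, and (10) gives $T_{mi}X_m(X_m-C\theta)\le C/m$ for all $i$. Hence either $X_m\le1/2$ or $X_m=1-o(1)$.

Since $H'=m$ wherever $\alpha_m'\ne0$, the force on $s$ is $\rho^2H'\,[2X_m^2-1+O(\theta)]$. By (6), the only possibility is $X_m=1-o(1)$ and $s>m+\frac12$. Then $w=1+o(1)$ by Lemma 5.1, which contradicts (9) when $\nu<\theta/4$. □

### 5.4 Realization by linear constraints

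**Lemma 5.3.** *There is a polyhedron $\Omega\ni0$, defined by $O(\log m)$ inequalities, such that for each deterministic method there is a smooth function $F$ with*

$$\|\nabla^2F\|\le Ck^2,\qquad \|\nabla^4F\|\le Cm^{-3},\qquad F(0)-\inf_\Omega F\le CmRE,$$

*for which every feasible point among the first $Emk$ queries has $\chi>\nu$.*

*Proof.* Rescale the parameters so that $t\in[0,1]^{29}$. We use $h=m^{-C_1}$, $J=\lceil C_2\log_2m\rceil$ and $\varrho=m^{C_3}$. The constants $C_1,C_2,C_3$, and then the exponent in $k\ge m^C$, are chosen large in this order.

*The polyhedron.* For each parameter, take $y_0,\dots,y_J$ subject to

$$0\le y_0\le1,\qquad 0\le y_l\le\min\{2y_{l-1},\,2-2y_{l-1}\}\quad(l=1,\dots,J).$$

Put $t_i=y_0$ and $\eta_i=y_0-\sum_{l\ge1}4^{-l}y_l$. The constraints imply

$$y_{l-1}-y_{l-1}^2\ge\tfrac14y_l+\tfrac14(y_l-y_l^2),$$

with equality when $y_l$ is at its upper bound. Therefore $t_i^2\le\eta_i\le1$, and each $t_i\in[0,1]$ admits a feasible choice with $\eta_i\le t_i^2+4^{-J}$.

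Let $\mathcal P$ be the product of these 29 polytopes, shrunk towards the origin so that its diameter is at most $4^{-J}$. Let $\Omega$ be the product of $\mathcal P$ and a Euclidean space. From now on, $y$ denotes the constrained coordinates, of which $t_i$ and $\eta_i$ are linear functions.

*The coefficients.* Expand the ties and write products as differences of squares. The part of $Q$ that depends on $t$ becomes a sum of terms $\psi(t_i)\,\ell(z)^2$, with $\ell$ linear. We may take $\|\psi\|_{C^2(\mathbb R)}\le B=m^C$, and the sum of all the $\ell(z)^2$ is at most $m^C\|z\|^2$.

Multiply $B-\psi\ge0$ by a cutoff that equals 1 on $[0,1]$ and is supported in $[-1,2]$. Convolve the result with the Poisson kernel of width $h$. This changes it by $O(B\sqrt h)$ in the $C^1$ norm. Replacing the integral by a Riemann sum of mesh $h^4$ adds an error $O(Bh)$. We obtain weights $\beta_q\ge0$, indexed by grid points $q$, such that

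$$\tilde\psi(t_i)=B-\sum_q\frac{\beta_q}{1+(t_i-q)^2/h^2}$$

is within $CB\sqrt h$ of $\psi$ in $C^1[0,1]$. Let $\tilde Q$ be $Q$ with the coefficients $\tilde\psi$. By (4), $\tilde Q\ge Q/2$ if $C_1$ is large.

Now, whenever a term $\psi(t_i)\ell^2$ is to be introduced, create variables $u_q$ of scale $2^{-J}$ and introduce instead

$$B\ell^2+\sum_q\Big[\Big(1+\frac{\eta_i-2qt_i+q^2}{h^2}\Big)u_q^2-2\sqrt{\beta_q}\,u_q\ell\Big].$$

Property (3) is preserved. Let $v$ collect $z$ and the coordinates of $u$. The resulting function $\hat Q(y,v)$ is affine in $y$ and quadratic in $v$. Completing squares, we have

$$\hat Q=\bar Q+\sum_iU_i(\eta_i-t_i^2),\qquad \bar Q=\tilde Q+\sum\Big(1+\frac{(t_i-q)^2}{h^2}\Big)(u_q-u_q^*)^2. \tag{12}$$

Here $u_q^*=\sqrt{\beta_q}\,\ell/(1+(t_i-q)^2/h^2)$, and $U_i$ is $h^{-2}$ times the sum of the $u_q^2$ associated with $t_i$. Since $\|u^*\|\le m^C\|z\|$, it follows that

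$$\hat Q(y,v)\ge\max\{Q/2,\ m^{-C}(\|z\|^2+\|u\|^2)\}\quad\text{for all }y\in\mathcal P, \tag{13}$$

with $C$ independent of $C_1,C_2,C_3$.

*The objective.* Let $V(y,v)=\hat Q(y,v)-\hat Q(0,v)$. This is a cubic form whose norm is bounded by a power of $m$ that does not depend on $k,E,C_3$. Define

$$F=\hat Q(0,v)+V(\phi_\varrho(y),\phi_\varrho(v))+G.$$

The middle term has Hessian $O(\varrho\|V\|)$ and fourth derivative $O(\|V\|/\varrho)$. Together with (4) and (5), this proves the derivative bounds.

For $y\in\mathcal P$, write $\phi_\varrho(v)=\vartheta v$ with $0<\vartheta\le1$. Then $F=\hat Q(\vartheta^2y,v)+G$ and $\vartheta^2y\in\mathcal P$. By (4) and (13),

$$F\ge M\|\rho\|^2/8-2M\|\rho\|-CmRE.$$

Since $F(0)=M/2$ and $M\le mRE$, the bound on $F(0)-\inf_\Omega F$ follows.

*Consistency of the answers.* By (3), the terms introduced after a query vanish at that query together with their gradients. The radial cutoffs preserve this property, and their factors depend there, to first order, only on variables that already exist.

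At a query of epoch $e$, we have $\tau_{e'}=w_{e'}=0$ for $e'\ge e$, and $\rho_{e'}=0$ for $e'>e$. Near that query, $g_{e'}=D(\tau_{e'})=0$ for $e'\ge e$, and $\pi_{e'}=0$ for $e'>e$. So the value and gradient of $G$ do not depend on future choices either. Thus the oracle can answer every query with the value and gradient of the final function $F$. All these queries have $\tau_E=0$.

*Stationarity.* Suppose that $\chi\le\nu$ at a feasible point. We show that (6) holds there.

Because $\phi$ is concave and nondecreasing on $[0,\infty)$, we have $v^T\nabla_v(F-G)=2\hat Q(\vartheta'y,v)$ for some $\vartheta'\in[0,1]$. Also $|v^T\nabla_vG|\le m^C\|z\|$. By (13), $\|z\|+\|u\|\le m^C$, with $C$ independent of $C_1,C_2,C_3$. So, for large $C_3$, $F=\hat Q+G$ near the point.

Since $\hat Q$ is affine in $y$, the point $y$ minimizes $\hat Q(\cdot,v)$ over $\mathcal P$ up to an error $4^{-J}$. By (12), with $v$ fixed,

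$$\bar Q(t)+\sum_iU_i(\eta_i-t_i^2)\le\min_{t'}\bar Q(t')+(m/h)^C4^{-J}.$$

This has two consequences. First, comparing $t$ with $t+2^{-J}(t'-t)$ gives

$$\nabla_t\bar Q^T(t'-t)\ge-(m/h)^C2^{-J}\quad\text{for all }t'\in[0,1]^{29}.$$

Second,

$$\|\nabla_u(\hat Q-\bar Q)\|^2=4h^{-2}\sum_iU_i(\eta_i-t_i^2)^2\le(m/h)^C4^{-J}.$$

As $\|\nabla_u\hat Q\|\le2^{-J}$, we conclude that $\|u-u^*\|\le(m/h)^C2^{-J}$. Therefore the $(t,z)$-gradients of $\bar Q$ and $Q$ differ by at most $(m/h)^C2^{-J}+m^C\sqrt h$.

Since $\nabla_z\hat Q=\nabla_z\bar Q$, this yields (6) when $C_1$ and then $C_2$ are large. By Lemma 5.2, $\tau_E\ne0$, so the point is not one of the queries. □

*Proof of Theorem 5.1.* Take $m=\lfloor2^{c'p}\rfloor$ with a small constant $c'>0$, so that Lemma 5.3 uses at most $p$ inequalities. On $\lambda\Omega$, consider

$$f(x)=\frac{\varepsilon\lambda}{\nu}F(x/\lambda),$$

where, for a large constant $C$ and a much larger constant $C'$,

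$$\lambda=\frac Cm\Big(\frac\varepsilon K\Big)^{1/3},\qquad k=\Big\lfloor\sqrt{\frac{L\lambda}{C'\varepsilon}}\Big\rfloor,\qquad E=\Big\lfloor\frac{\Delta}{C'\varepsilon\lambda mR}\Big\rfloor.$$

Since $\varepsilon\le2^{-p}\varepsilon_0$, the integers $k$ and $E$ exceed the required powers of $m$ if $c'$ is small and $p_0$ is large. By Lemma 5.3, $f$ satisfies Assumption A1, and $\chi>\varepsilon$ at every feasible point among the first $Emk$ queries. Finally, up to absolute constants,

$$Emk\asymp\frac{\Delta L^{1/2}}{R\,\varepsilon^{3/2}\lambda^{1/2}}\asymp\frac{\sqrt m}{R}\,\mathcal T=m^{1/10}\,\mathcal T.$$

This is at least $2^{cp}\,\mathcal T$ for $c=c'/20$ and $p\ge p_0$. □

## 6 Final Remarks

Under Assumption A1, for $p\ge p_0$ and $\varepsilon\le2^{-p}\varepsilon_0$, the optimal dimension-free evaluation complexity of deterministic first-order methods lies between

$$2^{cp}\,\mathcal T\qquad\text{and}\qquad C\,3^p\,\mathcal T\log^3\kappa.$$

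A fixed number of linear inequalities therefore leaves the unconstrained exponent $5/3$ unchanged. A number of inequalities of order $\log(1/\varepsilon)$ is enough to increase it.

The results have some limitations. Theorem 4.1 concerns a new member of the family of methods in [2], with a regularized model and a fixed projection steplength. It requires more smoothness than [2] and knowledge of $L$ and $K$. Its finite differences are analyzed in exact arithmetic, and no numerical experiments were performed.

Theorem 5.1 concerns deterministic methods, the Euclidean measure $\chi$ and an unbounded polyhedron, and our constant $c$ is small. We have not determined the best base of the exponential, whether the logarithms are needed, or the complexity of randomized methods.
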